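# The accuracy limit of likelihood-free inference for sparse likelihoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal simulation distributions for likelihood-free inference promise large gains over rejection sampling, but they depend on the unknown likelihood. We determine how much of the gain survives when an algorithm must first find where the likelihood is nonzero. In our setting each simulation reports only acceptance or rejection, the target function is bounded, and the posterior is spread over many parameter values. The likelihood values are independent, at most 1/2, and zero with probability close to one. Their distributions are known up to a small perturbation. We prove a lower bound on the mean squared error of every adaptive algorithm and match it with a two-round algorithm. The match includes the leading constant, up to an explicit remainder. The optimal error is the asymptotic variance of Forrow and Baker, evaluated on part of the budget, plus a search term that uses the rest. For a symmetric model selection problem with small likelihoods, let $x$ be the expected number of rejection-sampling acceptances at a parameter of maximal likelihood. The limiting gain over rejection sampling is then at most $(e^x-1)/x$, however large the promised gain, and likelihoods that are flat on their support attain this value.

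## 1 Introduction

When a model can be simulated but its likelihood cannot be evaluated, the accuracy of Bayesian inference depends on where the simulations are spent. Rejection sampling spends them according to the prior. Much work on approximate Bayesian computation (ABC) asks how to do better [5, 11].

Forrow and Baker [6] proposed judging such choices by the mean squared error (MSE) of posterior expectations. Consider parameters $\theta_1,\dots,\theta_k$ with prior probabilities $\pi_i$, likelihoods $p_i=p(x^*|\theta_i)$ and target values $f_i=f(\theta_i)$, and let $\bar f$ be the posterior mean of $f$. They showed that the best fixed allocation of $N$ simulations and its asymptotic variance are

$$
n_i\propto \pi_i\sqrt{p_i(1-p_i)}\,|f_i-\bar f|,\qquad
\frac{1}{N\,p(x^*)^2}\Big(\sum_i \pi_i\sqrt{p_i(1-p_i)}\,|f_i-\bar f|\Big)^2. \tag{1}
$$

Their limit keeps $k$ fixed as $N\to\infty$, so learning the allocation costs a vanishing fraction of the budget. In their experiments, adaptation gave no improvement at small budgets and matched Eq. 1 at large ones. They left smaller budgets to future work.

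The cost of learning matters most where Eq. 1 promises most. If the likelihood vanishes on nearly all of the prior, Eq. 1 gains by never simulating there. A real algorithm has to simulate there to find that out.

This paper computes the best achievable MSE for such sparse likelihoods, under the independence model of Section 1.1. Section 2 gives the formula, a lower bound covering all adaptive designs and all estimators, and an algorithm that attains it. We then work out the transition from rejection sampling to Eq. 1. Section 3 transfers the result to continuous parameters. Proofs are in the supplement.

### 1.1 Inference with many parameter values

We take $\pi_i>0$ and rescale $f$ so that $f_i\in[0,1]$. The quantity to estimate is

$$
F(p)=\frac{\sum_i\pi_ip_if_i}{\sum_i\pi_ip_i},\qquad F(0)=0 .
$$

An *algorithm* runs at most $N$ simulations and returns an estimate $\hat F$. It may choose each simulation parameter using all earlier outcomes and its own randomness. A simulation at $\theta_i$ is accepted with probability $p_i$ and reveals nothing else.

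A useful score must not let the algorithm know in advance which parameters have positive likelihood. We therefore draw the $p_i$ independently from a *profile*, a list of distributions $\nu=(\nu_1,\dots,\nu_k)$, and use the score

$$
\mathcal S(\mathcal A,\nu)=\mathbb E\big[(\hat F-F(p))^2\big].
$$

When the $\nu_i$ are equal, the profile describes the histogram of the likelihood without saying which value belongs to which parameter. Unequal $\nu_i$ express partial knowledge of location.

Fix a reference profile $\mu$. We call $\nu$ *$\epsilon$-close* to $\mu$ if each $p_i\sim\nu_i$ can be generated in two steps:

1. Draw $v_i$ from a distribution whose density with respect to $\mu_i$ lies in $[1-\epsilon,1+\epsilon]$.
2. Choose $p_i$, possibly at random, with $|p_i-v_i|\le\epsilon v_i$.

The best achievable score is

$$
\mathcal S^*_\epsilon(N)=\inf_{\mathcal A}\ \sup_{\nu\ \epsilon\text{-close to }\mu}\mathcal S(\mathcal A,\nu). \tag{2}
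$$

The algorithm may be designed for $\mu$. As usual in local minimax theory, the perturbation stops it from reading the answer off the reference profile.

Table 1 collects our notation. From now on $\bar f$ has the meaning given there, and we assume $Z>0$.

| Symbol | Definition, with $v_i\sim\mu_i$ | Meaning |
|---|---|---|
| $Z$ | $\sum_i\pi_i\mathbb Ev_i$ | Acceptance rate of rejection sampling |
| $\lambda$ | $NZ$ | Its expected number of acceptances |
| $\bar f$ | $Z^{-1}\sum_i\pi_if_i\mathbb Ev_i$ | Typical posterior expectation |
| $b_i,\ a_i$ | $b_i=\pi_i/Z,\ \ a_i=b_i\lvert f_i-\bar f\rvert$ | Weights of $\theta_i$ |
| $v_{\max}$ | A common upper bound on the $v_i$ | Largest likelihood |
| $\rho$ | $\max_i\mathbb P(v_i>0)$ | Sparsity |
| $\kappa$ | $v_{\max}\max_ib_i$ | Scale of the largest posterior probability |
| $\sigma(v)$ | $\sqrt{v(1-v)}$ | Standard deviation of one simulation |

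*Table 1: Notation.*

### 1.2 Earlier bounds on accuracy

Equation 1 is a Neyman allocation [15]. For a fixed number of strata, adaptive schemes attain the Neyman variance asymptotically [4], and Armstrong [1] shows in related fixed models that adaptivity cannot improve on the optimized bound. Recent work studies posterior-sampling allocation rules [14] and finite-sample comparisons with uniform allocation [12].

Fewer results allow the number of strata to grow. Carpentier and Munos [3] obtain worst-case bounds of order $k^{1/3}N^{-4/3}$, up to logarithms, on the excess over the Neyman variance. Their lower bound concerns a proxy for the error of stratified sample means, rather than the MSE of arbitrary estimators. Lee and Valiant [10] treat all adaptive algorithms for a related problem, estimating the fraction of positively biased coins in a population, and determine its cost up to constant factors. Zhang [19] gives exact information bounds for sums of latent variables, with no choice of design. We are not aware of an earlier sharp formula that covers all adaptive designs when locating the support takes a substantial part of the budget.

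Several of our ingredients are classical. The search term below has the form of a Horvitz–Thompson variance [8], familiar from adaptive cluster sampling [17] and occupancy surveys [13]. Revisiting only sites with a detection is the conditional design of Specht et al. [16]. Our estimator is a Rao–Blackwellization in the manner of [2], and our lower bound builds on the van Trees inequality [7]. Our contribution is to show that this term, combined with Eq. 1, is the exact limit for every design and every estimator.

## 2 Optimally searching discrete parameters

For real $n\ge0$, a *batch of size $n$* consists of $\lfloor n\rfloor$ simulations, plus one more with probability $\{n\}=n-\lfloor n\rfloor$. At a parameter with likelihood $v$, a batch contains no acceptance with probability

$$
u(n,v)=(1-v)^{\lfloor n\rfloor}(1-\{n\}v).
$$

For $n>0$, define

$$
\omega(n,v)=v^2\,\frac{u(n,v)}{1-u(n,v)},\qquad \omega(n,0)=0.
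$$

For small likelihoods, $\omega(n,v)\approx v^2/(e^{nv}-1)$. Given weights $\alpha_i\ge0$, set

$$
P_\alpha(n)=\sum_i\alpha_i^2\,\mathbb E\,\omega(n_i,v_i),\qquad W_\alpha=\sum_i\alpha_i\,\mathbb E\,\sigma(v_i),
$$

and

$$
\boxed{\ \Phi_\alpha(N)=\inf\Big\{P_\alpha(n)+\frac{W_\alpha^2}{m}\ :\ n_i>0,\ m>0,\ \sum_in_i+m\le N\Big\}.\ } \tag{3}
$$

In Eq. 3, $n_i$ simulations are used to search at $\theta_i$, and $P_\alpha$ is the error due to parameters the search misses. The other $m$ simulations refine the likelihoods that were found. For $\alpha=a$, their error $W_a^2/m$ is the variance in Eq. 1 at budget $m$, with sums replaced by their expectations.

Our main result says that $\Phi_a(N)$ is the best achievable score, up to an arbitrarily small change in budget and weights and an additive remainder.

**Theorem 1.** *Let $0<\eta<1$ and $a_i^\pm=b_i\max(|f_i-\bar f|\pm\eta,\,0)$. There is $\epsilon_0(\eta)>0$ such that for every $0<\epsilon\le\epsilon_0$ there are $\rho_0,c,C>0$, depending only on $\eta$ and $\epsilon$, with the following property. For every $k$, $\pi$, $f$ and $N$, and every profile with $v_{\max}\le1/2$ and $\max(\rho,\kappa)\le\rho_0$,*

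$$
\Phi_{a^-}\big((1+\eta)N\big)-R\ \le\ \mathcal S^*_\epsilon(N)\ \le\ \Phi_{a^+}\big((1-\eta)N\big)+R,
\qquad R=C\big(\lambda^{-2}+e^{-c/\kappa}\big). \tag{4}
$$

The theorem allows $N$ to be much smaller or much larger than $k$. Rejection sampling has error of order $1/\lambda$. If the posterior is spread widely enough that $\kappa\log\lambda\to0$, the remainder is of order $1/\lambda^2$.

The lower bound (Supplement Section S2) perturbs the profile in two directions. One changes how often each nonzero likelihood occurs, which can only be learned by searching. The other changes each nonzero likelihood slightly, which can only be learned by refining. The resulting errors are orthogonal, so they add. Their costs also add, because nearly all searching takes place at parameters with zero likelihood.

### 2.1 Two rounds are enough

The upper bound is attained by the following procedure.

> **Algorithm 1: Search and refine.** The inputs are batch sizes $n_i>0$, a refinement budget $m>0$, weights $\alpha_i>0$ and a pilot fraction $\delta\in(0,1]$.
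>
> *Round 1.* Run one batch of size $n_i$ at each $\theta_i$. Set $d_i=1$ if it contains an acceptance and $d_i=0$ otherwise. Separately, run $\ell_i=\lfloor\delta n_i\rfloor$ pilot simulations. If $\ell_i^*$ of these are accepted, set
> $$\hat\sigma_i^2=\frac{(\ell_i^*+1)(\ell_i-\ell_i^*+1)}{(\ell_i+1)(\ell_i+2)}.$$
>
> *Round 2.* For each $i$ with $d_i=1$, set $m_i=m\,\alpha_i\hat\sigma_i/\sum_jd_j\alpha_j\hat\sigma_j$ and run $\lfloor m_i/n_i\rfloor$ further batches of size $n_i$.
>
> *Output.* If $d_i=0$, set $\hat p_i=0$. Otherwise, use the batches from both rounds to set
> $$\hat p_i=\frac{\text{number of acceptances in batches at }\theta_i}{n_i\times\text{number of those batches containing an acceptance}}.$$
> Return $F(\hat p)$.

Leaving empty batches out of the denominator matters. With a long second round, the usual acceptance fraction would have mean close to $(1-u(n_i,p_i))p_i$, because a missed parameter is never revisited. Algorithm 1 removes this bias exactly, for each fixed likelihood.

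**Proposition 2.** *For every $p\in[0,3/4]^k$, the estimates $\hat p_i$ are unbiased and uncorrelated. With $\chi(z)=1+(4/\delta)\min(1,1/z)$,*

$$
\sum_i\alpha_i^2\operatorname{var}(\hat p_i)\le\sum_i\alpha_i^2\,\omega(n_i,p_i)+\frac1m\Big(\sum_i\alpha_i\,\sigma(p_i)\,\chi(n_ip_i)\Big)^2. \tag{5}
$$

The factor $\chi$ is far from one only at parameters that are easily missed. For sparse profiles, their contribution to the second term is negligible compared with the first term (Supplement Section S3).

### 2.2 Limited budgets allow limited gains

To see what Theorem 1 implies, consider a *symmetric problem*. The prior is uniform, all $\mu_i$ are equal, and $f$ is the indicator of half the parameters, as in a choice between two models. Write $v_i=v_{\max}z_i$, where the $z_i$ are copies of a variable $z\in[0,1]$, and set

$$
x=\frac{Nv_{\max}}{k},\qquad \Gamma=\frac{\mathbb Ez}{(\mathbb E\sqrt z)^2}\ \ge\ \frac1\rho .
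$$

Here $x$ is the expected number of rejection-sampling acceptances at a parameter with likelihood $v_{\max}$. Rejection sampling has asymptotic variance $1/(4\lambda)$ [6]. For small likelihoods, Eq. 1 promises to divide this by $\Gamma$. The achievable gain is

$$
\mathcal E=\frac{1}{4\lambda\,\mathcal S^*_\epsilon(N)}.
$$

We consider sequences of symmetric problems with

$$
\rho\to0,\qquad v_{\max}\to0,\qquad \Gamma/\lambda\to0,\qquad \kappa\log\lambda\to0. \tag{6}
$$

Since $\lambda=kx\,\mathbb Ez$ and $\kappa=1/(k\,\mathbb Ez)$, the last two conditions hold whenever $k$ grows fast enough relative to $x$ and the law of $z$. We write $\simeq$ when the upper and lower limits of the ratio along the sequence both tend to one as $\epsilon\to0$, and $\lesssim$ for the one-sided version.

**Corollary 3.** *Assume Eq. 6, and let $t>0$ be fixed.*

*(i) For any law of $z$, if $x$ is bounded then*
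$$\mathcal E\lesssim\frac{e^x-1}{x}.$$
*If $x\to0$ then $\mathcal E\simeq1$. If $x\le t\log\Gamma$ with $t<1$, then $\mathcal E/\Gamma\to0$ for all small $\epsilon$.*

*(ii) Suppose $z\in\{0,1\}$. If $x$ is fixed, then $\mathcal E\simeq(e^x-1)/x$. If $x\sim t\log\Gamma$ with $t>1$, then*
$$\mathcal E\simeq(1-1/t)\,\Gamma.$$

*(iii) Suppose $z=e^{-|\vartheta|}\mathbf 1(|\vartheta|\le\sqrt\Lambda)$, with $\vartheta$ uniform on $[-\Lambda,\Lambda]$ and $\Lambda\to\infty$. If $x\to\infty$ and $x/\Gamma\to0$, then*
$$\mathcal E\simeq 6x/\pi^2.$$
*If $x\sim t\Gamma$, then*
$$\frac{\Gamma}{\mathcal E}\simeq\min_{0<s<1}\Big\{\frac{\pi^2}{6ts^2}+\frac1{1-s}\Big\}.$$

Part (i) limits every algorithm. At $x=1$ the gain is at most $1.72$, and at $x=5$ it is at most $29.5$, even though the promised gain $\Gamma$ tends to infinity.

Part (ii) gives a sharp threshold for likelihoods that are flat on their support. Equation 1 becomes correct once $(k/v_{\max})\log\Gamma$ simulations have been subtracted from the budget.

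Part (iii) uses a truncated version of the histogram of $e^{-|\theta|}$, the likelihood in Fig. 3 of [6], with its values scattered at random. Throughout the stated range, some parameters in the tails are only just detectable. The optimal MSE therefore decays like $N^{-2}$ over a long range of budgets, and Eq. 1 is approached only when $x\gg\Gamma$. Two likelihoods with the same promised gain can thus need $x$ of order $\log\Gamma$ and of order $\Gamma$, respectively, to realize half of it.

### 2.3 The optimal search connects two earlier recommendations

Now allow a general prior and target, and suppose $v_i$ equals $\bar v_i$ with probability $\rho_i$ and is zero otherwise. With the small-likelihood form $v^2/(e^{nv}-1)$ in place of $\omega$, Eq. 3 is a convex problem with stationarity condition

$$
\frac{a_i^2\rho_i\bar v_i^3}{4\sinh^2(n_i\bar v_i/2)}=\gamma^2,\qquad \gamma=\frac{W_a}{m}.
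$$

Its solution is

$$
n_i=\frac{2}{\bar v_i}\operatorname{arsinh}\Big(\frac{a_i\,\rho_i^{1/2}\,\bar v_i^{3/2}}{2\gamma}\Big), \tag{7}
$$

where $\gamma$ is fixed by the budget.

For small budgets, Eq. 7 gives $n_i\propto\pi_i\sqrt{\mathbb Ev_i}\,|f_i-\bar f|$, which is Forrow and Baker's rule applied to the expected likelihood. For large budgets, the prior and the target enter only through a logarithm, as in Koopman's theory of search [9]. To leading order, $n_i\propto1/\bar v_i$ wherever $a_i\rho_i>0$. This is the form of the inverse binomial sampling allocation [18], which [6] lists as a competing recommendation.

## 3 Continuous parameters

Suppose a continuous parameter space is divided into cells $\Omega_1,\dots,\Omega_k$ with prior probabilities $\pi_i$, and $f=f_i$ on $\Omega_i$. Let $p_i$ be the prior average of the likelihood over $\Omega_i$. The posterior expectation is again $F(p)$.

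Consider all random likelihoods whose cell averages are independent with a profile $\epsilon$-close to $\mu$. The minimax MSE over this class is exactly $\mathcal S^*_\epsilon(N)$, so Theorem 1 applies unchanged. In one direction, simulating at a fresh prior draw from $\Omega_i$ gives an acceptance with probability $p_i$, so any discrete algorithm can be run with the same score. In the other, the class contains likelihoods that are constant on cells, for which the two problems coincide.

The lower bound does not rely on discontinuities. Let $\varphi_i$ be smooth functions with values in $[0,1]$, supported in $\Omega_i$, with a common positive cell average. The likelihood $\sum_ip_i\varphi_i$ has posterior expectation $F(p)$. A simulation at $\theta\in\Omega_i$ can be reproduced from one discrete simulation by keeping an acceptance with probability $\varphi_i(\theta)$. The lower bound in Eq. 4 therefore holds for these smooth multimodal likelihoods, whether the estimate comes from weighted samples, kernel regression or a neural network.

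## 4 Discussion

Forrow and Baker argue that a low acceptance rate signals a hard problem more reliably than it signals a poor algorithm. For sparse symmetric problems, Corollary 3 makes that quantitative. While rejection sampling would accept far less than one simulation at each plausible parameter, no algorithm improves on it to leading order. Gains appear only once it would start accepting the same parameter repeatedly.

Our result has several limits. Independence excludes smoothness that links different cells, and our simulations do not report how close a rejected output was to the data. Either kind of information can make searching cheaper. The lower bound shows that, for sparse likelihoods, beating Eq. 4 requires some such additional information.

The sharp upper bound tunes Algorithm 1 using the reference profile, though never the likelihood itself. For symmetric problems, equal weights and an even split between the two rounds need no knowledge of the profile and lose at most a further factor of two in budget. We have not shown that the sharp constant can be reached without that knowledge.

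Finally, the constant $\rho_0$ from our proof is very small, so Theorem 1 should be read as a limit law rather than a numerical guarantee at moderate sparsity. It also does not resolve errors smaller than the remainder $R$.

---

# Supplementary material

In proving Theorem 1, we choose constants in the following order. Given $\eta$, we take $\delta$ sufficiently small and set $\epsilon_0=\delta/6$. Given $\epsilon\le\epsilon_0$, we take $\rho_0\le\delta^2$ sufficiently small. Constants in $O(\cdot)$ depend only on $\eta$. The constants $c$ and $C$ may also depend on $\delta$ and $\epsilon$, and may change between lines. We write $\mathbb E[X;E]$ for $\mathbb E[X\mathbf 1_E]$.

## S1 Preliminary estimates

### S1.1 The probability of missing a parameter

As a function of $n$, $u(n,v)$ linearly interpolates the values $(1-v)^n$ at the integers. It is therefore convex and nonincreasing, and so is $\omega(n,v)$. We also have $(1-v)^n\le u\le e^{-nv}$ and $1-u\le nv$. From $u\le1/(1+nv)$ we get

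$$
\frac{v\,u(n,v)}{1-u(n,v)}\le\frac1n. \tag{S1}
$$

For $v\le1/2$, the function $-\log u$ has derivative at least $v$ in $n$, and derivative between $0$ and $2n$ in $v$. Lowering $v$ to $(1-\epsilon)v$ decreases it by at most $2\epsilon nv$. Then raising $n$ to $(1+4\epsilon)n$ increases it by at least as much. Since $u$ is nonincreasing in its second argument,

$$
u\big((1+4\epsilon)n,\,p\big)\le u(n,v)\qquad\text{whenever }|p-v|\le\epsilon v. \tag{S2}
$$

If $0<v\le1/2$ and $nv<y$, then $u\ge4^{-y}$, so $\omega(n,v)\ge4^{-y}\sigma(v)^2/n$. Cauchy–Schwarz and $\mathbb P(v_i>0)\le\rho$ now give

$$
\sum_i\alpha_i\,\mathbb E[\sigma(v_i);\,n_iv_i<y]\le\Big(4^y\rho\,P_\alpha(n)\sum_in_i\Big)^{1/2}. \tag{S3}
$$

### S1.2 Concentration of the numerator and denominator

Write $F=\bar f+A/B$, where

$$
A(p)=\sum_ib_i(f_i-\bar f)p_i,\qquad B(p)=\sum_ib_ip_i.
$$

Under an $\epsilon$-close profile, each $\mathbb Ep_i$ is within a factor $1\pm3\epsilon$ of the mean of $\mu_i$. Hence $|\mathbb EA|\le\delta/2$ and $|\mathbb EB-1|\le\delta/2$.

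In each sum the terms are independent and bounded by $2\kappa$, and their second moments add to at most $4\kappa$. Define

$$
E_0=\{|A|\le\delta,\ |B-1|\le\delta\}.
$$

Bernstein's inequality and expansion of the fourth moment give

$$
\mathbb P(E_0^c)\le4e^{-c/\kappa},\qquad \mathbb EA^4\le C. \tag{S4}
$$

## S2 Lower bound for all adaptive algorithms

Fix an algorithm. We may assume $\hat F\in[0,1]$. Let

$$
I=\{i:|f_i-\bar f|>\eta\},\qquad \alpha_i=a_i\mathbf 1(i\in I),\qquad s_i=\operatorname{sign}(f_i-\bar f).
$$

Then $a_i^-\le(1-\eta)\alpha_i$. Write $P=P_\alpha$ and $W=W_\alpha$. If $W=0$, then $\Phi_{a^-}=0$ and there is nothing to prove, so assume $W>0$.

### S2.1 Replacing the ratio

The optimal error can be far smaller than the variance of $F(p)$, so we avoid a Taylor expansion with an additive remainder. Let $\tilde A$ be $A$ clipped to $[-\delta,\delta]$, and let $\tilde B$ be $B$ clipped to $[1-\delta,1+\delta]$. Define

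$$
G(p)=\bar f+A+\tilde A\,(1/\tilde B-1).
$$

Then $G=F$ on $E_0$, and $|G|\le2+|A|$ everywhere. By Eq. S4 and Cauchy–Schwarz, every $\epsilon$-close profile satisfies

$$
\mathbb E(\hat F-F)^2\ge\mathbb E(\hat F-G)^2-Ce^{-c/\kappa}. \tag{S5}
$$

The function $G$ is Lipschitz. Almost everywhere on each coordinate line,

$$
|\partial_iG-b_i(f_i-\bar f)|\le b_i\Big(\frac{\delta}{1-\delta}+\frac{\delta}{(1-\delta)^2}\Big)\le6\delta b_i.
$$

Consequently,

$$
s_i\,\partial_iG=(1+O(\delta))\,\alpha_i\qquad(i\in I). \tag{S6}
$$

### S2.2 A reference allocation

Let $N'=(1+\eta)N$. Minimize $P(n)+W^2/m$ subject to $n_i\ge\delta N\pi_i$, $m>0$ and $\sum_in_i+m=N'$. The minimum is attained, because the objective is continuous and diverges as $m\to0$.

In the rest of Section S2, $(n,m)$ denotes a minimizer, $\Psi\ge\Phi_\alpha(N')$ the minimum value, and $\gamma=W/m$. For $v>0$ define

$$
r_i(v)=\alpha_iv,\qquad g_i(v)=\frac{r_i(v)}{1-u(n_i,v)},\qquad h_i(v)=g_i(v)-r_i(v),
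$$

and set all three to zero at $v=0$. We omit the argument when it is $v_i$. By Eq. S1,

$$
0\le h_i\le\frac{\alpha_i}{n_i}\le H:=\frac1{\delta\lambda}.
$$

Consider the two functions

$$
P_i(y)=\alpha_i^2\,\mathbb E\,\omega(y,v_i),\qquad L_i(y)=\mathbb E\big[g_i^2\,u(y,v_i)-h_i^2\big].
$$

They agree at $y=n_i$. Their one-sided derivatives also agree there, because the derivative of $u/(1-u)$ with respect to $u$ is $(1-u)^{-2}$. Equation S1 justifies differentiating under the expectation.

Moving budget between $n_i$ and $m$ cannot improve the minimum. Hence $n_i$ satisfies the first-order conditions for minimizing $L_i(y)+\gamma^2y$ over $y\ge\delta N\pi_i$. This function is convex, so

$$
L_i(y)\ge P_i(n_i)+\gamma^2(n_i-y)\qquad\text{for all }y\ge\delta N\pi_i. \tag{S7}
$$

### S2.3 A mixture of nearby profiles

Let $t,\xi_1,\dots,\xi_k$ be independent with density $w(z)=\cos^2(\pi z/2)$ on $[-1,1]$. This density has mean zero, vanishes at both endpoints, and satisfies $\int(w')^2/w=\pi^2<10$.

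Let $\tilde h_i$ equal $h_i$ on $v>0$, and choose $\tilde h_i(0)\le0$ so that $\tilde h_i$ has mean zero under $\mu_i$. Since $\rho\le1/2$, we have $|\tilde h_i|\le H$. Given $t$, draw independently

$$
v_i\sim\big(1+\epsilon ts_i\tilde h_i/H\big)\,\mu_i,\qquad\text{and set}\qquad p_i=v_i(1+\epsilon\xi_i).
$$

For each $t$, this is an $\epsilon$-close profile. It suffices to bound the error under the mixture, to which all expectations in the rest of Section S2 refer. Each $v_i$ has marginal law $\mu_i$, and $\mathbb P(v_i>0\mid t)\le2\rho$.

Let $T_i$ and $S_i$ be the numbers of simulations and acceptances at $\theta_i$, and let $M_i=\mathbf 1(S_i=0)$. Let $D$ consist of the algorithm's internal randomness, all outcomes, and the value of $v_i$ for every $i$ with an acceptance. We regard $v_i$ as revealed at the first acceptance. The probability of the outcomes given $p$ is $\prod_ip_i^{S_i}(1-p_i)^{T_i-S_i}$. Therefore the pairs $(v_i,\xi_i)$ are independent given $(D,t)$, and the same holds at every intermediate step.

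Generate the sequence of outcomes at each parameter in advance. Let $\tau_i$ be the number of simulations the algorithm would run at $\theta_i$ if every outcome there were replaced by a rejection. Given $t$, $\tau_i$ is independent of $(v_i,\xi_i)$ and of the outcomes at $\theta_i$. Moreover, $M_i=1$ exactly when the first $\tau_i$ of those outcomes are rejections, and in that case $T_i=\tau_i$. Thus

$$
\mathbb E[M_i\mid t,v_i,\xi_i,\tau_i]=(1-p_i)^{\tau_i}. \tag{S8}
$$

The conditional density of $t$ given $v_i$ is at most $(1+\epsilon)w$, so $\mathbb E[\tau_i\mid v_i]\le(1+\epsilon)\mathbb E\tau_i$. Applying Jensen's inequality first in $\xi_i$ and then in $\tau_i$ gives

$$
\mathbb E[M_i\mid v_i]\ge u(y_i,v_i),\qquad y_i:=(1+\epsilon)\mathbb E\tau_i+\delta N\pi_i. \tag{S9}
$$

Finally, let $N_1=\sum_i\mathbb E[T_i;v_i>0]$. Since $\mathbb E[T_i;v_i=0]=\mathbb E[\tau_i;v_i=0]\ge(1-2\rho)\mathbb E\tau_i$, the budget constraint implies

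$$
\sum_iy_i+N_1\le(1+O(\delta))N. \tag{S10}
$$

### S2.4 An information inequality

Define

$$
q_i=\frac{\tilde h_i}{1+\epsilon ts_i\tilde h_i/H},\qquad Q=\sum_is_iq_i+\frac H\epsilon\,\frac{w'(t)}{w(t)}.
$$

Then $\mathbb E[q_i\mid t]=0$, and $q_i=(1+O(\delta))h_i\ge0$ when $v_i>0$. The variable $Q$ is $H/\epsilon$ times the derivative in $t$ of the logarithm of the joint density of $(t,v,\xi,D)$. That density vanishes at $t=\pm1$, so

$$
\mathbb E[Q\mid v,\xi,D]=0. \tag{S11}
$$

Let $\beta_i=\gamma\,\sigma(v_i)\mathbf 1(i\in I,\ n_iv_i\ge1)$. Set $U=U_1+U_2+U_3$, where

$$
\begin{aligned}
U_1&=-\mathbb E[Q\mid D,t],\\
U_2&=\sum_is_i\big(r_i-\mathbb E[r_i\mid D,t]\big),\\
U_3&=-\sum_{i:\,\beta_i>0}s_i\beta_i\Big(\frac{S_i-T_ip_i}{\sigma(p_i)^2}+\frac{w'(\xi_i)}{\epsilon v_i\,w(\xi_i)}\Big).
\end{aligned}
$$

The bracket in $U_3$ is $(\epsilon v_i)^{-1}$ times the logarithmic derivative of the conditional density of $\xi_i$ given $(D,t,v)$. It therefore has conditional mean zero. Together with Eq. S11, this shows that $U_1,U_2,U_3$ are martingale differences along the increasing sequence of information

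$$
D,\qquad(D,t),\qquad(D,t,v),\qquad(D,t,v,\xi).
$$

In particular, they are orthogonal and $\mathbb E[\hat FU]=0$. Cauchy–Schwarz gives

$$
\mathbb E(\hat F-G)^2\ge\frac{(\mathbb E[GU])^2}{\mathbb EU_1^2+\mathbb EU_2^2+\mathbb EU_3^2}. \tag{S12}
$$

**The numerator.** By Eq. S11, $\mathbb E[GQ]=0$. Adding $Q$ to $U_1+U_2$ therefore yields

$$
\mathbb E[G(U_1+U_2)]=\sum_{i\in I}\mathbb E\operatorname{cov}(s_iG,\ r_i+q_i\mid D,t).
$$

If $M_i=0$, then $v_i$ is known and the covariance is zero. Suppose $M_i=1$, and write $\mathbb E'$ for expectation given $(D,t)$.

Let $p^{(i)}$ be $p$ with its $i$th entry set to zero. By conditional independence, we may replace $s_iG$ in the covariance by $\Delta_i=s_i(G(p)-G(p^{(i)}))$. Equation S6 gives $\Delta_i=(1+O(\delta))r_i\ge0$.

Rejections can only increase the probability that $v_i=0$, so $(\mathbb E'r_i)^2\le2\rho\,\mathbb E'r_i^2$. Hence

$$
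\operatorname{cov}(\Delta_i,r_i\mid D,t)\ge(1-O(\delta))\,\mathbb E'r_i^2.
$$

If $T_i=j$, then Bayes' theorem and $\mathbb E[q_i\mid t]=0$ give

$$
\mathbb E'q_i=-\frac{\mathbb E\big[q_i\,(1-(1-p_i)^j)\mid t\big]}{\mathbb E\big[(1-p_i)^j\mid t\big]}\le0. \tag{S13}
$$

Hence $\operatorname{cov}(\Delta_i,q_i\mid D,t)\ge\mathbb E'[\Delta_iq_i]\ge(1-O(\delta))\mathbb E'[r_ih_i]$.

For $U_3$, integration by parts in each $\xi_i$ gives $\mathbb E[GU_3]=\sum_i\mathbb E[\beta_is_i\partial_iG]$. Combining these estimates with Eq. S6,

$$
\mathbb E[GU]\ge(1-O(\delta))X,\qquad X:=\sum_i\mathbb E[r_i(r_i+h_i)M_i]+\gamma(W-W_0)\ge0, \tag{S14}
$$

where $W_0=\sum_i\alpha_i\mathbb E[\sigma(v_i);n_iv_i<1]$.

**The denominator.** Given $t$, the conditional mean of $q_i$ evolves during the run as a martingale that starts at zero. It moves only when $\theta_i$ is simulated. No two of these martingales move at the same step, so they are orthogonal, and

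$$
\mathbb EU_1^2\le\sum_i\mathbb E\big[(\mathbb E[q_i\mid D,t])^2\big]+10H^2/\epsilon^2.
$$

When $M_i=0$, the conditional mean equals $q_i$. When $M_i=1$, Eq. S13 and Cauchy–Schwarz bound its square by

$$
\frac{2\rho}{(1-2\rho)^2}\ \mathbb E\big[q_i^2\,(1-(1-p_i)^{\tau_i})\mid t,\tau_i\big].
$$

By Eq. S8, this bound has expectation $O(\rho)\,\mathbb E[q_i^2(1-M_i)]$. Therefore

$$
\mathbb EU_1^2\le(1+O(\delta))\sum_i\mathbb E[h_i^2(1-M_i)]+10H^2/\epsilon^2.
$$

Next, conditional independence gives

$$
\mathbb EU_2^2=\sum_i\mathbb E\operatorname{var}(r_i\mid D,t)\le\sum_i\mathbb E[r_i^2M_i].
$$

The terms of $U_3$ are independent and centered given $(D,t,v)$, hence orthogonal. By Wald's identities, given $(t,v,\xi)$, the variable $S_i-T_ip_i$ has mean zero and variance $\sigma(p_i)^2\,\mathbb E[T_i\mid t,v,\xi]$. We also have $\sigma(p_i)\ge(1-\epsilon)\sigma(v_i)$, and $\beta_i^2/v_i^2\le\gamma^2n_i$ when $v_i>0$. Thus

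$$
\mathbb EU_3^2\le(1+O(\delta))\gamma^2N_1+10\gamma^2\rho N'/\epsilon^2.
$$

For $\rho_0$ small, the last term is at most $\gamma^2\delta N$. Altogether $\mathbb EU^2\le(1+O(\delta))Y$, where

$$
Y:=\sum_i\mathbb E\big[r_i^2M_i+h_i^2(1-M_i)\big]+\gamma^2(N_1+\delta N)+10H^2/\epsilon^2. \tag{S15}
$$

### S2.5 Accounting for the budget

Equations S12, S14 and S15, together with $X^2/Y\ge2X-Y$, give

$$
\mathbb E(\hat F-G)^2\ge(1-O(\delta))(2X-Y).
$$

The search terms in $2X-Y$ combine exactly:

$$
2r_i(r_i+h_i)M_i-r_i^2M_i-h_i^2(1-M_i)=g_i^2M_i-h_i^2.
$$

By Eqs. S9 and S7, their expectations sum to at least

$$
\sum_iL_i(y_i)\ge P(n)+\gamma^2\sum_i(n_i-y_i).
$$

For the refinement terms, $2\gamma W=W^2/m+\gamma^2m$. Equation S3 with $y=1$ gives

$$
2\gamma W_0\le2\sqrt\rho\,\big(P(n)+\gamma^2N'\big).
$$

Since $\sum_in_i+m=N'$, we obtain

$$
2X-Y\ge(1-2\sqrt\rho)\Psi+\gamma^2\Big[(1-2\sqrt\rho)N'-\sum_iy_i-N_1-\delta N\Big]-\frac{10}{(\epsilon\delta\lambda)^2}.
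$$

By Eq. S10, the square bracket is at least $(\eta-O(\delta))N\ge0$. Using Eq. S5,

$$
\mathbb E(\hat F-F)^2\ge(1-O(\delta))\,\Phi_\alpha(N')-R.
$$

Because $\Phi_{a^-}\le(1-\eta)^2\Phi_\alpha$, this proves the lower bound in Theorem 1 for small $\delta$. ∎

## S3 Error of the two-round algorithm

### S3.1 Variance for a fixed likelihood

We prove Proposition 2. If $p_i=0$, then $\hat p_i=0$, so consider $p_i>0$. Write $u_i=u(n_i,p_i)$, $\sigma_i=\sigma(p_i)$ and $\chi_i=\chi(n_ip_i)$.

Let $n_i^*$ be the number of acceptances in the first batch. It is a sum of independent Bernoulli variables with mean $n_ip_i$. Since $p_i^2\le3\sigma_i^2$,

$$
\operatorname{var}(n_i^*)=n_i\sigma_i^2+p_i^2\{n_i\}(1-\{n_i\})\le n_i\sigma_i^2\chi_i.
$$

The law of total variance gives

$$
\operatorname{var}(n_i^*)=(1-u_i)\operatorname{var}(n_i^*\mid n_i^*>0)+u_i\frac{(n_ip_i)^2}{1-u_i}.
$$

As $(n_ip_i)^2/(1-u_i)\ge n_ip_i\ge\operatorname{var}(n_i^*)$, it follows that $\operatorname{var}(n_i^*\mid n_i^*>0)\le\operatorname{var}(n_i^*)$.

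Let $\mathcal H$ record all the $d_j$ and all pilot outcomes. Given $\mathcal H$, the $\hat p_i$ are independent. Suppose $d_i=1$, and put $K=\lfloor m_i/n_i\rfloor$. The number $J$ of nonempty second-round batches is binomial with parameters $K$ and $1-u_i$, so

$$
\mathbb E\Big[\frac1{J+1}\,\Big|\,\mathcal H\Big]\le\frac1{(K+1)(1-u_i)}.
$$

Given $J$, the quantity $n_i\hat p_i$ is the average of $J+1$ independent copies of $n_i^*$ conditioned to be positive. Using $n_i(K+1)\ge m_i$, we find that when $d_i=1$,

$$
\mathbb E[\hat p_i\mid\mathcal H]=\frac{p_i}{1-u_i},\qquad \operatorname{var}(\hat p_i\mid\mathcal H)\le\frac{\sigma_i^2\chi_i}{m_i(1-u_i)}.
$$

Both quantities vanish when $d_i=0$. The $d_i$ are independent with means $1-u_i$. Hence the $\hat p_i$ are unbiased and uncorrelated, and

$$
\operatorname{var}(\hat p_i)\le\omega(n_i,p_i)+\sigma_i^2\chi_i\,\mathbb E[1/m_i\mid d_i=1]. \tag{S16}
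$$

For the pilot, direct summation gives

$$
\mathbb E\hat\sigma_i^{-2}=\sum_{j=0}^{\ell_i}\binom{\ell_i+2}{j+1}p_i^j(1-p_i)^{\ell_i-j}\le\sigma_i^{-2},
\qquad
\mathbb E\hat\sigma_i^2\le\sigma_i^2+\frac1{\ell_i+2}.
$$

The first bound implies $\mathbb E\hat\sigma_i^{-1}\le1/\sigma_i$. The second implies $(1-u_i)\mathbb E\hat\sigma_i\le\sigma_i\chi_i$, because $\ell_i+2\ge\delta n_i$, $1-u_i\le\min(1,n_ip_i)$ and $p_i\le4\sigma_i^2$. The pilots and first batches are all independent, so

$$
\mathbb E[1/m_i\mid d_i=1]\le\frac1m\Big(1+\frac1{\alpha_i\sigma_i}\sum_{j\ne i}\alpha_j\sigma_j\chi_j\Big).
$$

Substituting into Eq. S16, multiplying by $\alpha_i^2$ and summing proves Eq. 5. ∎

### S3.2 Averaging over the profile

We now prove the upper bound in Theorem 1. Take $\alpha_i=b_i(|f_i-\bar f|+\eta/2)$, so that $a_i^+\ge(1+\eta/3)\alpha_i$. Let $(n^0,m^0)$ be any feasible allocation in Eq. 3 for the budget $(1-\eta)N$. Write

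$$
P=P_\alpha(n^0),\qquad W=W_\alpha,\qquad V=P+W^2/m^0.
$$

Run Algorithm 1 with

$$
n_i=(1+4\epsilon)n_i^0+\delta N\pi_i,\qquad m=m^0+\delta N.
$$

If it would exceed $N$ simulations, stop and return zero.

For small $\delta$, we have $(1+\delta)\sum_in_i+m\le(1-\eta/2)N$. Given the past, the cost of each round is a constant plus a sum of independent Bernoulli variables. The two conditional means are at most $(1+\delta)\sum_in_i$ and $m$. By Bernstein's inequality, early stopping has probability at most $2e^{-cN}\le C\lambda^{-2}$. Squared errors are at most one, so it suffices to analyze the algorithm run to completion.

Fix an $\epsilon$-close profile and average Eq. 5 over $p$. By Eq. S2, the first term has expectation at most $(1+\epsilon)^3P$.

For the second term, let $\Sigma=\sum_i\alpha_i\sigma(p_i)\chi(n_ip_i)$. We have $\sigma(p_i)\le(1+\epsilon)\sigma(v_i)$ and $n_ip_i\ge n_i^0v_i$. The factor $\chi$ is at most $1+4\delta$ when $n_i^0v_i\ge\delta^{-2}$, and it is always at most $5/\delta$. Equation S3 gives

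$$
\mathbb E\Sigma\le(1+O(\delta))W+C\sqrt{\rho NP}.
$$

By independence, $\operatorname{var}\Sigma\le CW\sqrt{v_{\max}}\max_i\alpha_i\le CW\kappa/\sqrt{v_{\max}}$. Also, $\sigma(v)\ge v/\sqrt{2v_{\max}}$ implies $W\ge\eta/\sqrt{8v_{\max}}$. Hence $\operatorname{var}\Sigma\le C\kappa W^2$.

Since $m\ge\max(m^0,\delta N)$, taking $\rho_0$ small yields

$$
\mathbb E\sum_i\alpha_i^2\operatorname{var}(\hat p_i\mid p)\le(1+O(\delta))V. \tag{S17}
$$

### S3.3 Normalizing the estimate

Condition on $p$, on $\mathcal H$, and on the unordered collection of positive batch counts at each parameter. By exchangeability, the conditional expectation of $n_i^*/n_i$ is $\hat p_i$. Thus $B(\hat p)$ is a conditional expectation of $\sum_ib_in_i^*/n_i$.

Unconditionally, the terms of this sum are independent and nonnegative. Their means add to at least $1-\delta/2$. Their second moments add to at most

$$
\sum_ib_i^2\,\mathbb E\Big[p_i^2+\frac{p_i}{n_i}\Big]\le\zeta:=4\kappa+\frac2{\delta\lambda}.
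$$

Jensen's inequality and the bound $e^{-y}\le1-y+y^2/2$ for $y\ge0$ give, for $s>0$,

$$
\mathbb Ee^{-sB(\hat p)}\le\exp\big(-s(1-\delta/2)+s^2\zeta/2\big).
$$

Markov's inequality with $s=\delta/(2\zeta)$ then gives

$$
\mathbb P\big(B(\hat p)<1-\delta\big)\le e^{-\delta^2/(8\zeta)}\le C\big(\lambda^{-2}+e^{-c/\kappa}\big). \tag{S18}
$$

On $E_0$, we have $|F(p)-\bar f|\le2\delta\le\eta/2$, so $b_i|f_i-F(p)|\le\alpha_i$. If in addition $B(\hat p)\ge1-\delta$, we use the identity

$$
F(\hat p)-F(p)=\frac1{B(\hat p)}\sum_ib_i\,(f_i-F(p))\,(\hat p_i-p_i).
$$

Given $p$, the terms of the sum are centered and uncorrelated. Equations S4, S17 and S18 therefore show that

$$
\mathbb E\big(F(\hat p)-F(p)\big)^2\le(1+O(\delta))V+R\le P_{a^+}(n^0)+\frac{W_{a^+}^2}{m^0}+R. \tag{S19}
$$

Taking the infimum over $(n^0,m^0)$ completes the proof of Theorem 1. ∎

In a symmetric problem the weights are equal, and convexity shows that equal $n_i$ are optimal in Eq. 3. The choice $kn_i^0=m^0=(1-\eta)N/2$ is at least as large, in every coordinate, as any such allocation of the budget $(1-\eta)N/2$. Equation S19 then bounds its error by $\Phi_{a^+}((1-\eta)N/2)+R$, as stated in Section 4.

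## S4 Gains for symmetric problems

We prove Corollary 3. In a symmetric problem with $\eta<1/2$, we have $a_i=1/(2kv_{\max}\mathbb Ez)$ and $a_i^\pm=(1\pm2\eta)a_i$. Equal batch sizes $n_i=y/v_{\max}$ are optimal. Define

$$
\phi(x)=\inf_{0<y<x}\Big\{\frac{x}{\mathbb Ez}\,\mathbb E\frac{z^2}{e^{yz}-1}+\frac{x}{\Gamma\,(x-y)}\Big\}\ \ge\ \frac1\Gamma,
$$

where the integrand is zero at $z=0$.

If $u$ is replaced by $e^{-nv}$ and $\sigma(v)$ by $\sqrt v$, then $4\lambda\Phi_a(sN)$ becomes $\phi(sx)/s$. These replacements are controlled by

$$
e^{-nv/(1-v_{\max})}\le u(n,v)\le e^{-nv},\qquad(1-v_{\max})v\le\sigma(v)^2\le v.
$$

Under Eq. 6, $\lambda R=O(1/\lambda)=o(1/\Gamma)$ for each fixed $\epsilon$. Theorem 1 therefore gives, for $\epsilon\le\epsilon_0(\eta)$,

$$
(1-o(1))\frac{(1-2\eta)^2}{1+2\eta}\,\phi\big((1+2\eta)x\big)\le\frac1{\mathcal E}\le(1+o(1))\frac{(1+2\eta)^2}{1-\eta}\,\phi\big((1-\eta)x\big).
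$$

It remains to evaluate $\phi$ and let $\eta\to0$.

**Any profile.** Convexity gives $e^{yz}-1\le z(e^x-1)$, so

$$
\phi(x)\ge\frac{x}{e^x-1}\ge e^{-x}.
$$

In the other direction, $e^{yz}-1\ge yz$ gives $\phi(x)\le(1+\Gamma^{-1/2})^2\to1$. These bounds prove part (i).

**Flat likelihoods.** Here the first term in $\phi$ is $x/(e^y-1)$. For fixed $x$, letting $y\uparrow x$ slowly gives $\phi(x)\to x/(e^x-1)$.

Now let $x\sim t\log\Gamma$ with $t>1$, and multiply the objective by $\Gamma$. If $y\le\log\Gamma$, the first term is at least $x\to\infty$. If $y>\log\Gamma$, the second term is at least $t/(t-1)-o(1)$. The choice $y=\log\Gamma+2\log\log\Gamma$ attains this value in the limit. This proves part (ii).

**Exponential tails.** Here $\mathbb Ez\sim1/\Lambda$ and $\mathbb E\sqrt z\sim2/\Lambda$, so $\Gamma\sim\Lambda/4$. If $y\to\infty$ with $y=O(\Lambda)$, a change of variables gives

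$$
\frac1{\mathbb Ez}\,\mathbb E\frac{z^2}{e^{yz}-1}\sim\frac1{y^2}\int_{ye^{-\sqrt\Lambda}}^{y}\frac{r\,\mathrm dr}{e^r-1}\sim\frac{\pi^2}{6y^2}.
$$

With $y=sx$, the objective is therefore

$$
(1+o(1))\frac{\pi^2}{6xs^2}+\frac1{\Gamma(1-s)},
$$

uniformly for $s$ bounded away from zero. The first term of the objective decreases in $y$, so values of $s$ near zero do not affect the infimum.

If $x/\Gamma\to0$, letting $s\uparrow1$ slowly gives $\phi(x)\sim\pi^2/(6x)$. If $x\sim t\Gamma$, then $\Gamma\phi(x)$ converges to the minimum stated in part (iii). ∎
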